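# The Price of Coordinate-Wise Universality: Tight Bounds for Convex Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Joulani et al. (2020) gave an accelerated method that needs no knowledge of the smoothness constant $L$ and, on a box, updates each coordinate from its own partial derivatives. Its error bound is $d$ times that of Nesterov's method. We show that in high dimension no such coordinate-wise method avoids this factor, even if it is randomized and uses an arbitrary rule for each coordinate.

Suppose that gradients are exact, that $L$ is known up to a factor $K$, and that $d$ exceeds a large constant times the number $T$ of gradient calls. Measured against the best point of the unit ball, the minimax error of coordinate-wise methods is of order $L\min\{d,K,T^2\}/T^2$. If the method returns a fixed number $N$ of candidates and is charged only for the best, $K$ is replaced by $K^{1/N}$. We prove matching bounds for every Hölder exponent of the gradient. For objectives with a global minimizer in the unit ball, the lower bounds hold with $\sqrt K$ in place of $K$, and remain tight when $K\ge d^{2N}$. We also prove a lower bound for noisy gradients and a single output that holds at every horizon.

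## 1. Introduction

We ask how quickly a first-order method can solve the following problem when its coordinates act on their own:

$$\text{find }\hat x\in\mathbb R^d\text{ with small } f(\hat x)-f^*,\qquad f^*=\min_{\|u\|\le1}f(u). \tag{1}$$

For now, $f$ is convex and $L$-smooth, and its gradient at the origin has norm at most $L$.

Two kinds of methods reach the optimal error $O(L/T^2)$. Nesterov's method is *coordinate-wise*: each coordinate is updated from its own past partial derivatives. However, its step size uses $L$. *Universal* methods (Nesterov, 2015; Kavis et al., 2019) do without $L$, but they compute norms or function values, which involve all coordinates.

Joulani et al. (2020, Theorem 5) obtained both properties by combining the iterate averaging of Cutkosky (2019) with an optimistic form of AdaGrad. On the cube $[-1,1]^d$ their method is coordinate-wise and universal, and its guarantee for (1) is $O(dL/T^2)$.

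Classical lower bounds account for the factor $d$ when the solution has norm of order $\sqrt d$. They do not account for it in (1), where the norm is at most one. One might therefore hope that a better per-coordinate learner, such as a parameter-free one, would remove the factor. We show that in high dimension none does, and we determine how much prior information on $L$ can help.

| | Coordinate-wise | Knowledge of $L$ | Error divided by $L/T^2$ |
|---|---|---|---|
| Nesterov's method | ✓ | exact | $O(1)$ |
| Kavis et al. (2019) | – | none | $O(1)$ |
| Joulani et al. (2020) | ✓ | none | $O(d)$ |
| This paper, best possible | ✓ | up to a factor $K$ | $\Theta(\min\{d,K,T^2\})$ |
| This paper, best of $N$ outputs | ✓ | up to a factor $K$ | $\Theta(\min\{d,K^{1/N},T^2\})$ |

*Table 1. Rates for Problem (1) with smooth objectives and exact gradients. The last two rows assume $d\ge2^{17}N^2T$, with $N=1$ in the first of them. The last row hides factors polynomial in $N$.*

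### 1.1. Contributions and Related Work

We prove the following results.

- For exact gradients and $d\ge2^{17}T$, we find the minimax error of coordinate-wise methods for (1), up to absolute constants, for all Hölder exponents (Corollary 4). Unless the origin is already an optimal answer, it is attained either by a fixed step size or by the method of Joulani et al. (2020). No mixture of prior information and per-coordinate adaptation does better.
- We extend this characterization to $N$ outputs, up to factors polynomial in $N$, when $d\ge2^{17}N^2T$. This covers a sweep over $N$ hyperparameter settings followed by an exact comparison of the results.
- For the same horizons, the factor $d$ remains necessary for objectives with a global minimizer in the unit ball, provided $K\ge d^{2N}$. For a single output and any horizon, we also show that the noise term must grow by a factor of order $\sqrt{\min\{d,K\}}$ (Proposition 5).

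The closest earlier work is that of Carmon and Hinder (2024); see also Attia and Koren (2024) and Khaled and Jin (2024). They prove a polynomial price of adaptivity when both the radius and the gradient scale are uncertain, by hiding a steep function behind a rare sample. Our comparison of a gentle and a steep instance comes from their argument, and Proposition 5 is a product version of it. In our main theorem the radius is known and there is no noise, so the steep part must be hidden inside one fixed convex function. Related obstructions in online learning (Cutkosky and Boahen, 2017; Mhammedi and Koolen, 2020) use losses that change over time.

Wilson et al. (2017) observed that AdaGrad and Adam move uninformative coordinates as far as informative ones, and our instances exploit this effect. Das et al. (2024), Crawshaw and Liu (2025) and Kim and Fan (2026) prove lower bounds for particular families of adaptive updates. We assume neither an update formula nor scale invariance. Our only restriction concerns information, as in the uncoupled dynamics of Hart and Mas-Colell (2003). Our results concern Euclidean function classes; in other geometries, coordinate-wise adaptation can gain a factor polynomial in $d$ (Cheng et al., 2019).

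Smoothed maxima are standard hard functions (Nemirovsky and Yudin, 1983; Guzmán and Nemirovski, 2015). They are normally hidden by a rotation, which would be visible in every coordinate's feedback. We keep the pieces on disjoint coordinates and separate them by random offsets, in the spirit of the isolation lemma (Mulmuley et al., 1987).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(v)_+=\max\{v,0\}$. The norm is Euclidean, $f'$ is the gradient of $f$, and $B_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. Coordinate $j$ of $x_t$ is $x_{t,j}$. The letters $c$ and $C$ without subscripts denote positive absolute constants, which we do not optimize. The function $h$ equals $0$ for $v\le0$, $v^2/2$ for $0\le v\le1$, and $v-1/2$ for $v\ge1$. It is convex and nondecreasing, and $h'$ is 1-Lipschitz with values in $[0,1]$.

## 2. Preliminaries

**Function classes.** For $\nu\in[0,1]$ let

$$[f]_\nu=\sup_{x\ne y}\frac{\|f'(x)-f'(y)\|}{\|x-y\|^\nu}.$$

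The class $\mathcal F_\nu(L)$ consists of the differentiable convex functions on $\mathbb R^d$ with $[f]_\nu\le L$ and $\|f'(0)\|\le L$. Thus $\nu=1$ is the smooth case and $\nu=0$ is the Lipschitz case. The subclass $\mathcal F^\star_\nu(L)$ consists of those functions that have a global minimizer in the unit ball. For them the condition on $f'(0)$ is automatic, and (1) is ordinary unconstrained minimization.

If $\|f'\|\le G$ everywhere and $f'$ is $M$-Lipschitz, then

$$[f]_\nu\le(2G)^{1-\nu}M^\nu. \tag{2}$$

**Coordinate-wise methods.** A method draws a random seed $\omega$, shared by all coordinates. It queries points $x_1,\dots,x_T\in\mathbb R^d$, receives $g_t=f'(x_t)$, and returns candidates $\hat x_1,\dots,\hat x_N\in\mathbb R^d$. It is *coordinate-wise* if

$$x_{t,j}=\mathcal A_{t,j}(g_{1,j},\dots,g_{t-1,j};\omega),\qquad \hat x_{a,j}=\hat{\mathcal A}_{a,j}(g_{1,j},\dots,g_{T,j};\omega) \tag{3}$$

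for some measurable maps. These maps may depend on $d,T,N,K$ and $\nu$. Neither the queries nor the candidates have to lie in the unit ball.

The definition includes momentum methods, AdaGrad, Adam with any stabilizing constant, sign methods and per-coordinate coin betting, all with arbitrary prescribed schedules. It allows projections onto boxes and separable proximal steps. It excludes line searches, global norms and projections onto non-product sets.

**Minimax error.** The method is told that $L\in[1,K]$. Any other radius, and any other interval with endpoint ratio $K$, reduces to this case by rescaling. Define

$$\mathcal E=\inf_{\text{methods (3)}}\ \sup_{L\in[1,K]}\ \sup_{f\in\mathcal F_\nu(L)}\ \frac1L\,\mathbb E\Big[\big(\min_{a\in[N]}f(\hat x_a)-f^*\big)_+\Big],$$

and define $\mathcal E^\star$ in the same way with $\mathcal F^\star_\nu(L)$. Our bounds use

$$\Psi(\Gamma)=\min\Big\{1,\ \frac{\Gamma^{(1+\nu)/2}}{T^{(1+3\nu)/2}}\Big\}.$$

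The classical optimal rate is $\Psi(1)$. Apart from the cap at one, $\Psi(\Gamma)$ is the classical rate for a ball of radius $\sqrt\Gamma$.

## 3. Walls with Random Offsets

We first build a convex function that depends on many coordinates but gives zero feedback to most of them throughout a run.

Fix integers $m,p\ge2$, and put $\delta=1/(16m)$ and $\Lambda=\{\lambda\in[0,\infty)^p:\sum_i\lambda_i\le1\}$. Let the *pieces* $w_1,\dots,w_p$ be differentiable convex functions that depend on pairwise disjoint sets of coordinates. Assume that $\|w_i'\|\le\gamma$ and that $w_i'$ is $\gamma^2$-Lipschitz. For offsets $c_i\in[0,1/16]$, let $v_i=w_i-c_i$ and define the *wall*

$$W(x)=\max_{\lambda\in\Lambda}\Big\{\sum_{i=1}^p\lambda_iv_i(x)-\frac\delta2\|\lambda\|^2\Big\}. \tag{4}$$

Let $\lambda(x)$ be the unique maximizer. Piece $i$ is *touched* in a run if $\lambda_i(x_t)>0$ for some $t\in[T]$.

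**Lemma 1.** *The wall has the following properties.*

*(i) It is convex and differentiable, with $W'=\sum_i\lambda_iw_i'$, $\|W'\|\le\gamma$ and $[W]_\nu\le17\gamma^{1+\nu}m^\nu$.*

*(ii) $W(x)\ge\max\{0,\ \max_iv_i(x)-1/32\}$. If $w_i(x)\le0$ for all $i$, then $W(x)=0$.*

*(iii) Fix a method and its seed, a differentiable function $f_0$, and $H>0$. Draw the offsets independently and uniformly from $[0,1/16]$, and run the method on $f_0+HW$. The expected number of touched pieces is at most $T+pT/m$.*

*Proof.* By (4), $W$ is a maximum of convex functions. The maximizer $\lambda(x)$ is the Euclidean projection of $v(x)/\delta$ onto $\Lambda$, and Danskin's theorem gives the formula for $W'$.

The gradients $w_i'$ have disjoint supports, so $\|W'\|\le\gamma\|\lambda\|\le\gamma$. For the same reason, $x\mapsto v(x)$ is $\gamma$-Lipschitz. Hence $x\mapsto\lambda(x)$ is $(\gamma/\delta)$-Lipschitz, and

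$$\|W'(x)-W'(y)\|\le\gamma\|\lambda(x)-\lambda(y)\|+\gamma^2\|x-y\|\le17m\gamma^2\|x-y\|.$$

Now (2) gives (i). The lower bound in (ii) follows by testing (4) with $\lambda=0$ and with the unit vectors. If all $v_i(x)\le0$, then $\lambda=0$ is optimal.

For (iii), the projection has the form $\lambda_i=(v_i-\tau)_+/\delta$ for some $\tau\ge0$. Since $\lambda_l\le1$, we have $\tau\ge v_l-\delta$ for every $l$. Therefore

$$\lambda_i(x)>0\quad\Longrightarrow\quad v_i(x)>\max_{l\ne i}v_l(x)-\delta. \tag{5}$$

Fix $i$ and all offsets other than $c_i$. Let $\tilde x_1,\dots,\tilde x_T$ be the queries made when piece $i$ is deleted from the wall, and put

$$\theta_t=w_i(\tilde x_t)-\max_{l\ne i}v_l(\tilde x_t).$$

These numbers do not depend on $c_i$.

Deleting piece $i$ does not change the gradient at a point where $\lambda_i=0$. So if piece $i$ is first touched at time $t$, then $x_t=\tilde x_t$, and (5) gives $c_i<\theta_t+\delta$. There are two possibilities.

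- If $c_i<\theta_t$, then $i$ is the unique maximizer of $l\mapsto v_l(x_t)$. In any run this happens for at most $T$ pieces.
- Otherwise $c_i\in\bigcup_{t\le T}[\theta_t,\theta_t+\delta)$. This has probability at most $16T\delta=T/m$.

Summing over $i$ proves (iii). $\square$

## 4. Lower Bounds

**Theorem 2.** *Let $\nu\in[0,1]$, $K\ge1$ and $d\ge2^{17}N^2T$. Fix a coordinate-wise method with $T$ exact gradient queries and $N$ candidates.*

*(i) There are $L\in[1,K]$ and $f\in\mathcal F_\nu(L)$ such that, with probability at least $1/(4N)$,*

$$\min_{a\in[N]}f(\hat x_a)-f^*\ \ge\ \frac{c}{N^4}\,L\,\Psi\big(\min\{d,K^{1/N}\}\big).$$

*(ii) The same holds with $\mathcal F_\nu^\star(L)$ in place of $\mathcal F_\nu(L)$ and $K^{1/(2N)}$ in place of $K^{1/N}$.*

The idea is simplest for $N=1$. Show a coordinate a very gentle slope. If it does not follow the slope, the method fails on an objective with small $L$. If it does, show the same slope to many coordinates. None of them knows how many others are moving, and together they travel far. We then add a wall with large $L$ that penalizes this motion. By Lemma 1, most of the coordinates never notice it. For $N$ candidates we use $N+1$ scales and the pigeonhole principle.

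We prove part (i) here. Part (ii) adds one ingredient and is proved in Appendix A.

### 4.1. The Construction

**Parameters.** Put

$$\rho=K^{1/N},\qquad m=2^8NT,\qquad k=\Big\lfloor\frac{d}{2^9Nm}\Big\rfloor,\qquad n=mk.$$

Then $k\ge1$ and $d/(2^{10}N)\le n\le d/(2^9N)$. Let $\bar\rho=\rho$ in part (i) and $\bar\rho=\sqrt\rho$ in part (ii). Define

$$\Gamma=\min\big\{n,\ \bar\rho,\ m^{\frac{1+3\nu}{1+\nu}}\big\},\qquad r^2=\frac{\Gamma}{2^{11}Nn},\qquad s=\Big\lfloor\frac1{8r^2}\Big\rfloor,\qquad \varepsilon=\frac{(nr^2)^{(1+\nu)/2}}{m^{(1+3\nu)/2}}.$$

Since $1\le\Gamma\le n$ and $nr^2\le\Gamma$,

$$2^8N\le s\le2^8Nn,\qquad \tfrac1{16}\le sr^2\le\tfrac18,\qquad \varepsilon\le1. \tag{6}$$

Using $(1+\nu)/2\le1$ and $(1+3\nu)/2\le2$, we also have

$$\varepsilon\ \ge\ \frac{\Psi(\min\{d,\bar\rho\})}{(2^{11}N)(2^{10}N)(2^8N)^2}\ =\ 2^{-37}N^{-4}\,\Psi(\min\{d,\bar\rho\}). \tag{7}$$

For each level $l\in\{0,\dots,N\}$, define the one-dimensional function

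$$b_l(y)=\tfrac18\,\varepsilon r^2\rho^l\,h(2-y/r).$$

It is convex and nonnegative, and it vanishes for $y\ge2r$. It satisfies $b_l(0)=\frac3{16}\varepsilon r^2\rho^l$, and $b_l(y)\ge\frac1{16}\varepsilon r^2\rho^l$ for $y\le r$. Its derivative has absolute value at most $\varepsilon r\rho^l/8$ and is $(\varepsilon\rho^l/8)$-Lipschitz.

**The random instance.** All the following choices are independent of each other and of the seed.

Let $P=[d-m]$; the last $m$ coordinates are reserved for part (ii). From a uniformly random permutation of $P$, cut out disjoint sets $J,I_0,\dots,I_{N-1}$ with $|J|=s$ and $|I_l|=n$. They fit, because $s+Nn+m\le2^9Nn\le d$. Split each $I_l$ into $m$ groups of size $k$.

Draw $\ell$ uniformly from $\{0,\dots,N\}$ and put $L=\rho^\ell\in[1,K]$. Let $W$ be the wall with independent uniform offsets and one piece

$$w_G(x)=\frac1k\sum_{j\in G}h(x_j/r)$$

for each of the $\ell m$ groups $G$ in $I_0,\dots,I_{\ell-1}$. If $\ell=0$, let $W=0$. The objective is

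$$f=A+D+HW,\qquad A(x)=\sum_{j\in J}b_\ell(x_j),\qquad D(x)=\sum_{l<\ell}\sum_{j\in I_l}b_l(x_j),\qquad H=2^{-7}\varepsilon L. \tag{8}$$

The method must follow the slope of $A$ to do well. The gentler slopes in $D$ are decoys.

**Regularity.** By (6), $\|A'\|\le\sqrt s\,r\varepsilon L/8\le L/8$. The decoy term involves at most $Nn$ coordinates, each at a level with $\rho^l\le L/\rho$. Since $Nnr^2=2^{-11}\Gamma$ and $\Gamma\ge1$,

$$D(0)\le2^{-13}\,\frac{\Gamma\varepsilon L}{\rho},\qquad \|D'\|\le2^{-8}\,\frac{\Gamma\varepsilon L}{\rho}\le\frac L8. \tag{9}$$

Both $A'$ and $D'$ are $(L/8)$-Lipschitz.

The pieces $w_G$ satisfy the assumptions of Lemma 1 with $\gamma=1/(r\sqrt k)$, and for this value $\gamma^{1+\nu}m^\nu=1/\varepsilon$. By (2) and Lemma 1(i),

$$[A]_\nu\le L/4,\qquad [D]_\nu\le L/4,\qquad [HW]_\nu\le L/4. \tag{10}$$

The origin minimizes $W$, so $W'(0)=0$ and $\|f'(0)\|\le L/4$. Hence every realization of $f$ belongs to $\mathcal F_\nu(L)$.

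### 4.2. Every Candidate Fails

*Proof of Theorem 2(i).* Let $y^l_{a,j}$ be the value that coordinate $j$ contributes to candidate $a$ when it is run on $b_l$ alone, that is, with feedback $g_{t,j}=b_l'(x_{t,j})$. By (3), this value is well defined and depends only on the seed.

Call candidate $a$ *eager at level $l$* if $y^l_{a,j}\ge r$ for at least half of the $j\in P$. Let $l_a$ be the smallest level at which it is eager, with $l_a=\infty$ if there is none. There are $N+1$ levels and $N$ candidates, so

$$\Pr\big(\ell\notin\{l_1,\dots,l_N\}\big)\ge\frac1{N+1}. \tag{11}$$

Condition on a seed and a level $\ell$ for which this event holds. We need two more events.

*The random sets are representative.* For each candidate $a$ we require the following.

- If $l_a>\ell$, at least $3s/8$ of the $j\in J$ have $y^\ell_{a,j}<r$.
- If $l_a<\ell$, at least $3n/8$ of the $j\in I_{l_a}$ have $y^{l_a}_{a,j}\ge r$.

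In each case, at least half of $P$ has the stated property, and the set is a uniform sample of size at least $2^8N$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), some requirement fails with probability at most $Ne^{-8N}\le e^{-8}$.

*Fewer than $m/8$ pieces of $W$ are touched.* Given the permutation, Lemma 1(iii) with $p\le Nm$ bounds the expected number by $2NT=m/128$. By Markov's inequality, this event fails with probability at most $1/16$.

Both events therefore hold with conditional probability at least $7/8$. We claim that they imply

$$A(\hat x_a)+HW(\hat x_a)\ge2^{-12}\varepsilon L\qquad\text{for all }a\in[N]. \tag{12}$$

Suppose first that $l_a>\ell$. Every $j\in J$ receives the feedback $b_\ell'(x_{t,j})$, so $\hat x_{a,j}=y^\ell_{a,j}$. By (6),

$$A(\hat x_a)\ge\frac{3s}8\cdot\frac{\varepsilon r^2L}{16}\ge3\cdot2^{-11}\varepsilon L.$$

Suppose next that $l=l_a<\ell$. A coordinate $j\in I_l$ in an untouched group receives the feedback $b_l'(x_{t,j})$ at every query. By induction on $t$ it behaves as it does on $b_l$ alone, so $\hat x_{a,j}=y^l_{a,j}$.

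The touched groups contain fewer than $n/8$ coordinates. Hence the untouched groups of $I_l$ contain at least $n/4$ coordinates with $\hat x_{a,j}\ge r$, and some group $G$ contains at least $k/4$ of them. Since $h\ge0$ and $h(1)=1/2$, we get $w_G(\hat x_a)\ge1/8$. Lemma 1(ii) gives

$$HW(\hat x_a)\ge H\Big(\frac18-\frac1{16}-\frac1{32}\Big)=2^{-12}\varepsilon L.$$

As $A$ and $W$ are nonnegative, (12) follows.

Let $u$ equal $2r$ on $J$ and zero elsewhere. Then $\|u\|^2=4sr^2\le1/2$ and $A(u)=W(u)=0$. By (9) and $\Gamma\le\rho$,

$$f^*\le f(u)=D(0)\le2^{-13}\varepsilon L.$$

Since $D\ge0$, (12) shows that every candidate has error at least $2^{-13}\varepsilon L$.

By (11), this happens with probability at least $1/(2N+2)\ge1/(4N)$ over the instance and the seed. These are independent, so some fixed instance achieves this probability over the seed alone. Inequality (7) completes the proof. $\square$

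## 5. Matching Upper Bounds

Two methods of Joulani et al. (2020) match Theorem 2(i). Both query the running average of an online learner's iterates $z_t$ and return $x_T$. With $g_0=0$, put

$$x_t=\frac2{t(t+1)}\sum_{i\le t}i\,z_i,\qquad q_t=\sum_{i<t}i\,g_i+t\,g_{t-1}.$$

The *fixed-step* method takes $z_t=-q_t/\eta$. The *adaptive* method takes

$$z_{t,j}=\operatorname*{argmin}_{z\in[-1,1]}\Big\{q_{t,j}z+\sum_{i<t}\frac{\eta_{i,j}-\eta_{i-1,j}}2(z-z_{i,j})^2\Big\},\qquad \eta_{t,j}^2=\sum_{i\le t}i^2(g_{i,j}-g_{i-1,j})^2,$$

with ties broken toward zero. Both are coordinate-wise and start at $x_1=0$. The next theorem, proved in Appendix B, extends their analysis to all Hölder exponents.

**Theorem 3.** *Let $f\in\mathcal F_\nu(L)$, and let gradients be exact.*

*(i) The adaptive method satisfies $f(x_T)-f^*\le146\,L\,d^{(1+\nu)/2}\,T^{-(1+3\nu)/2}$.*

*(ii) If $L\in[L_0,\Gamma L_0]$, the fixed-step method with $\eta=8L_0\Gamma^{(1+\nu)/2}T^{3(1-\nu)/2}$ satisfies $f(x_T)-f^*\le10\,L\,\Gamma^{(1+\nu)/2}\,T^{-(1+3\nu)/2}$.*

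**Corollary 4 (Minimax Error).** *For $\nu\in[0,1]$, $K\ge1$ and $d\ge2^{17}N^2T$,*

$$cN^{-5}\,\Psi\big(\min\{d,K^{1/N}\}\big)\ \le\ \mathcal E\ \le\ CN^2\,\Psi\big(\min\{d,K^{1/N}\}\big),$$

$$cN^{-5}\,\Psi\big(\min\{d,K^{1/(2N)}\}\big)\ \le\ \mathcal E^\star\ \le\ \mathcal E.$$

**Remark 1.** Take $N=1$, $K\ge d^2$ and $T\le2^{-17}d$. For smooth objectives, $\mathcal E^\star$ is of order $\min\{1,d/T^2\}$. So in this range no coordinate-wise method improves the term $dL/T^2$ of Joulani et al. (2020, Theorem 5), beyond the trivial cap $L$, even when a minimizer has norm at most one. For Lipschitz objectives, $\mathcal E^\star$ stays above a positive constant over the whole range.

**Remark 2.** Take $\nu=1$, $T^2\ge K$ and $d\ge\max\{K,2^{17}N^2T\}$. The overhead $T^2\mathcal E^\star$ then lies between $cN^{-5}K^{1/(2N)}$ and $CN^2K^{1/N}$. Hence order $\log K/\log\log K$ candidates are necessary and sufficient to make it polylogarithmic in $K$. A grid of fixed step sizes already achieves this number.

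**Remark 3.** Suppose the coordinates are split into blocks, such as the layers of a network, and each block sees all of its own partial derivatives. The lower bounds then hold with $d$ replaced by the number of blocks: let the objective depend on one coordinate from each block.

*Proof of Corollary 4.* The lower bounds follow from Theorem 2, and $\mathcal E^\star\le\mathcal E$ because the classes are nested. For the upper bound we choose among three methods, using only the known parameters.

Returning the origin gives error at most $\|f'(0)\|\le L$. This suffices if $N>T$, since then $N^2\Psi(1)\ge1$. The adaptive method gives the bound involving $d$.

Finally, for $N\le T$, run the fixed-step method once for each interval $[K^{(a-1)/N},K^{a/N}]$, $a\in[N]$. Give each run $\lfloor T/N\rfloor\ge T/(2N)$ queries. By Theorem 3(ii), the run whose interval contains $L$ has error at most $40N^2L\,(K^{1/N})^{(1+\nu)/2}\,T^{-(1+3\nu)/2}$. $\square$

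## 6. Noisy Gradients

With a stochastic oracle, a rare sample can hide the steep part, as in Carmon and Hinder (2024). No relation between $d$ and $T$ is then needed. The following result is proved in Appendix C.

**Proposition 5.** *Let $N=1$, $d\ge2$, $K\ge1$ and $T\ge1$. Put $\Gamma=\min\{\lfloor d/2\rfloor,K\}$ and $\varepsilon=\sqrt{\Gamma/T}$. For every coordinate-wise method there are $\sigma\in\{1,K\}$, a function $f\in\mathcal F_1^\star(\sigma\varepsilon)$, and an unbiased gradient oracle such that*

$$\mathbb E[f(\hat x_1)]-f^*\ge\sigma\varepsilon/512.$$

*The oracle's variance in coordinate $j$ is everywhere at most $\sigma_j^2$, where $\sum_j\sigma_j^2\le\sigma^2$.*

For $K\ge d$, this is of order $\sigma\sqrt{d/T}$. That is the largest value of the noise term $\sum_j\sigma_j/\sqrt T$ in Joulani et al. (2020, Theorem 5). Methods that use global norms have noise term $O(\sigma/\sqrt T)$ (Kavis et al., 2019).

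## 7. Conclusions

In high dimension, a coordinate-wise method that knows the scale of its objective only up to a factor $K$ pays as if the radius in (1) were $\sqrt{\min\{d,K\}}$ times larger. In particular, the dimension factor in the universal method of Joulani et al. (2020) cannot be removed by changing the per-coordinate learner.

Three questions remain open. For objectives with a global minimizer in the unit ball, our bounds differ when $K<d^{2N}$. For exact gradients, our lower bounds do not cover horizons longer than the dimension. Finally, we have not determined the polynomial dependence on $N$.

## A. Proof of Theorem 2(ii)

The decoy term can move the global minimizers of (8) outside the unit ball. We remove this effect by flattening the objective in a region that the method is unlikely to query.

Use the construction of Section 4.1 with $\bar\rho=\sqrt\rho$. Put

$$\varepsilon_1=m^{-(1+3\nu)/2},\qquad \theta=2^{-13}\varepsilon_1L.$$

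Since $\varepsilon\le\Gamma\varepsilon_1$ and $\Gamma^2\le\rho$, (9) gives

$$D(0)\le\theta,\qquad \|D'\|\le32\theta. \tag{13}$$

Let $Z$ be the set of the $m$ reserved coordinates, and draw independent uniform signs $\xi_j$ for $j\in Z$. Let $Q$ be the wall with fresh uniform offsets and pieces $1-\sqrt{2m}\,\xi_jx_j$, $j\in Z$. Lemma 1(i) with $\gamma=\sqrt{2m}$ gives $[Q]_\nu\le34/\varepsilon_1$. Define

$$F=A+HW+\theta\,h(U),\qquad U=4Q+\frac{D-D(0)}\theta.$$

**Membership in the class.** The function $F$ is convex and nonnegative. Let $u$ equal $2r$ on $J$, $\xi_j/\sqrt{2m}$ on $Z$, and zero elsewhere. Then $\|u\|^2\le1$. Also $A(u)=W(u)=Q(u)=0$ and $D(u)=D(0)$. Thus $F(u)=0$, and $u$ is a global minimizer.

By (13) and $m\ge256$, we have $\|U'\|\le4\sqrt{2m}+32\le8\sqrt m$. Therefore

$$|h'(U(x))-h'(U(y))|\le\min\{1,\ 8\sqrt m\|x-y\|\}\le(8\sqrt m\|x-y\|)^\nu.$$

It follows that

$$[\theta h(U)]_\nu\le\theta[U]_\nu+\theta(8\sqrt m)^{1+\nu}\le[D]_\nu+\frac{136\,\theta}{\varepsilon_1}+\frac{64\,\theta}{\varepsilon_1}\le\frac L2.$$

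With (10), this shows that $F\in\mathcal F^\star_\nu(L)$.

**The flattened region is not queried.** First run the method on $\tilde f=f+4\theta Q$, where $f$ is given by (8). The two summands depend on disjoint coordinates. So the coordinates in $P$ behave as they do on $f$.

Condition on a seed and a level for which the event in (11) holds. As before, (12) holds with probability at least $7/8$.

For $j\in Z$, let $\zeta_{t,j}$ be the $t$-th query of coordinate $j$ when all its feedback is zero. It does not depend on the signs. By Hoeffding's inequality, except with probability $Te^{-m/8}\le e^{-32}$, every $t\in[T]$ has at least $m/4$ indices $j\in Z$ with $\xi_j\zeta_{t,j}\le0$.

Apply Lemma 1(iii) to $Q$, conditioning on everything except its offsets. The expected number of touched pieces is at most $2T$. So, except with probability $1/16$, fewer than $m/8$ of them are touched.

All three events hold together with conditional probability at least $1/2$. In that case, each $t\in[T]$ has an untouched $j\in Z$ with $\xi_j\zeta_{t,j}\le0$. This coordinate receives only zero feedback, so $x_{t,j}=\zeta_{t,j}$. Lemma 1(ii) gives

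$$Q(x_t)\ge1-\tfrac1{16}-\tfrac1{32}\ge\tfrac12.$$

By (13) and $D\ge0$, we get $U(x_t)\ge1$. Hence $h'(U(x_t))=1$ and $F'(x_t)=\tilde f'(x_t)$.

By induction on $t$, the run on $F$ is then identical to the run on $\tilde f$. By (12), every candidate satisfies

$$F(\hat x_a)-\min F\ge A(\hat x_a)+HW(\hat x_a)\ge2^{-12}\varepsilon L.$$

The total probability is at least $1/(2N+2)$. Fixing the instance and applying (7), as in part (i), finishes the proof. $\square$

## B. Proof of Theorem 3

Let $u$ minimize $f$ over the unit ball, and define

$$\mathcal R=\sum_{t=1}^Tt\langle g_t,z_t-u\rangle,\qquad \mathcal B=\sum_{t=2}^T\frac{t(t-1)}2B_f(x_{t-1},x_t),\qquad V=\sum_{t=1}^Tt^2\|g_t-g_{t-1}\|^2.$$

We use three inequalities from Joulani et al. (2020). Their proofs apply to any comparison point in the learner's domain.

- Their Lemma 1 gives $\frac{T(T+1)}2\big(f(x_T)-f(u)\big)\le\mathcal R-\mathcal B$.
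- For the adaptive method, the regret bound in their Appendix B, with their parameters $\gamma=1$ and $R=2$, gives $\mathcal R\le4\sum_j\eta_{T,j}\le4\sqrt{dV}$.
- For the fixed-step method, their Equation (7) gives $\mathcal R\le\eta/2+V/(2\eta)$.

It remains to bound $V$ in terms of $\mathcal B$. Fix $x,y$, and let $\Delta=\|f'(x)-f'(y)\|$. The function $B_f(\cdot,y)$ is nonnegative, and its gradient at $x$ has norm $\Delta$. Moving a distance $\tau_1$ against this gradient shows that

$$B_f(x,y)\ge\tau_1\Delta-L\tau_1^{1+\nu}\qquad\text{for all }\tau_1>0.$$

Fix $\tau>0$. If $\Delta>2L\tau^\nu$, choose $\tau_1=\Delta\tau^{1-\nu}/(2L)>\tau$. Then $L\tau_1^\nu\le L\tau_1\tau^{\nu-1}=\Delta/2$, so $B_f(x,y)\ge\Delta^2\tau^{1-\nu}/(4L)$. Thus, whatever the value of $\Delta$,

$$\Delta^2\le4L\tau^{\nu-1}B_f(x,y)+4L^2\tau^{2\nu}.$$

Sum this inequality along the queries, using $\|g_1\|\le L$ and $t^2\le2t(t-1)$ for $t\ge2$:

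$$V\le L^2+16L\tau^{\nu-1}\mathcal B+4L^2\tau^{2\nu}T^3.$$

For any $\Gamma\ge1$, take $\tau=\sqrt{\Gamma/T^3}$ and put $E=\Gamma^{(1+\nu)/2}T^{3(1-\nu)/2}$. Then $\tau^{\nu-1}=E/\Gamma$ and $\tau^{2\nu}T^3=E^2/\Gamma\ge1$, so

$$\Gamma V\le16LE\mathcal B+5L^2E^2. \tag{14}$$

For part (i), apply (14) with $\Gamma=d$:

$$\mathcal R-\mathcal B\le16\sqrt{LE\mathcal B}-\mathcal B+4\sqrt5\,LE\le73LE.$$

For part (ii), we have $\eta=8L_0E$ and $L_0\le L\le\Gamma L_0$, so

$$\mathcal R-\mathcal B\le4L_0E+\frac{16LE\mathcal B+5L^2E^2}{16\Gamma L_0E}-\mathcal B\le5LE.$$

Dividing by $T(T+1)/2\ge T^2/2$ gives both claims. $\square$

## C. Proof of Proposition 5

Put $n=\lfloor d/2\rfloor$, $r^2=\Gamma/(4n)$ and $s=\lfloor n/\Gamma\rfloor$. Then $1\le s\le n$ and $1/8\le sr^2\le1/4$. Let

$$b(y)=\beta\,h(2-y/r),\qquad \beta=\varepsilon r^2/16.$$

Let $p_j$ be the probability that coordinate $j$, run on $b$ alone, outputs a value at least $r$. Since $d\ge2n$, one of the following cases holds.

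**At least $n$ coordinates have $p_j\le1/2$.** Take a set $J$ of $s$ such coordinates. Let $f(x)=\sum_{j\in J}b(x_j)$, with exact gradients and $\sigma=1$. This function is $(\varepsilon/16)$-smooth and attains its minimum, zero, at a point of norm $2r\sqrt s\le1$. The expected error is at least $s\beta/4\ge\varepsilon/512$.

**At least $n$ coordinates have $p_j\ge1/2$.** Take a set $I$ of $n$ such coordinates. Put $\sigma=K$ and $\mu=K\varepsilon/(8n)$, so that $\beta\le\mu/8$. Define

$$w(y)=\mu\,h(y/r+\beta/\mu),\qquad f(x)=\sum_{j\in I}\big(b(x_j)+w(x_j)\big).$$

Since $w'(0)=\beta/r=-b'(0)$, the origin minimizes every summand. The smoothness constant is at most $(\beta+\mu)/r^2\le K\varepsilon$.

At each call, the oracle draws a fresh Bernoulli variable $\chi$ with mean $1/(2T)$. It returns $b'(x_j)+2T\chi\,w'(x_j)$ for $j\in I$, and zero elsewhere. This estimate is unbiased. Its variance in coordinate $j\in I$ is at most $\sigma_j^2=2T\mu^2/r^2$, and these bounds sum to $K^2/8$.

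With probability at least $1/2$, independently of the seed, all $T$ draws are zero. Every coordinate in $I$ then behaves as it does on $b$ alone.

We have $b(0)+w(0)\le2\beta\le\mu/4$, while $b(y)+w(y)\ge\mu/2$ for $y\ge r$. So each coordinate of $I$ whose output is at least $r$ contributes at least $\mu/4$ to the error, and no coordinate contributes a negative amount. The expected error is at least

$$\frac12\cdot\frac n2\cdot\frac\mu4=\frac{K\varepsilon}{128}.\qquad\square$$
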